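# Locating the Edge of the All-Good Phase on Latin Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that has grokked is often idealised as a minimum-norm interpolator. Gu et al. (2026) proved that, for a ReLU network with learned embeddings, every such interpolator generalises on an abelian group table of order $q$ once a constant fraction of the table is observed. Their proof uses only that the norm is small. We determine how far that principle extends, with no logarithmic loss. (1) Given $n$ random observations of any Latin square, the cheapest score table that respects them and is confidently wrong elsewhere has cost $\Theta(n/\sqrt q)$. This raises the budget in their carrier criterion from $o(q^{5/4}/\sqrt{\log q})$ to $o(q^{3/2})$, the limit for any argument over a norm ball. (2) For abelian groups and any fixed $\varepsilon>0$, the interpolators within a factor $1+\varepsilon$ of the minimum all generalise when $n\gg q^{3/2}\sqrt{\log q}$. Below this scale they form a mixed phase, with best accuracy tending to one and worst accuracy tending to zero. (3) Exact minimisers pass this barrier: they all generalise once $n\gg q^{7/5}\log^2q$.

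## 1 Introduction

In *grokking*, held-out accuracy rises long after the training examples have been fitted (Power et al., 2022). Weight decay drives this late stage, so its natural limit is the set of interpolators of least norm. Gu et al. (2026) call these *endpoints* and study them on Latin squares of order $q$. An instance is *all-good*, *mixed* or *no-good* according to whether all, only some, or none of its endpoints generalise.

They prove that abelian group tables are all-good at constant coverage. A *carrier*, which is a cheap network for the whole table, bounds the cost of every endpoint. A *notch* lemma then excludes harmful tables of cost $o(q^{5/4}/\sqrt{\log q})$. They leave the correct budget undetermined, and they ask whether $n\gg q^{3/2}\log^3q$ observed cells suffice. Our question is therefore: *how little can be observed, and how much norm can be allowed, before small norm stops forcing generalisation?*

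To separate small norm from exact optimality, we also study the interpolators whose squared norm is within a factor $1+\varepsilon$ of the minimum. A norm-ball argument cannot distinguish these from endpoints, and neither can an optimiser that is only guaranteed to approach the optimal value. For abelian groups and fixed $\varepsilon,\gamma>0$ we obtain the following phases.

| Observed cells $n$ | Exact endpoints | Within a factor $1+\varepsilon$ |
|---|---|---|
| $q^{1+\gamma}\le n=O(q^{7/5}\log^2q)$ | not determined here | mixed |
| $q^{7/5}\log^2q\ll n\ll q^{3/2}\sqrt{\log q}$ | all-good | mixed |
| $n\gg q^{3/2}\sqrt{\log q}$ | all-good | all-good |

The lower bound comes from an imbalance between the task and its failure. Computing a Latin square occupies all $q$ outputs, whereas spoiling it needs only one. At cost $O(n/\sqrt q)$, a single output can be made silent on the observed cells and active on almost all the others. The matching upper bound shows that no other way of failing is cheaper by more than a constant factor.

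**Contributions.**

- The budget of the notch lemma up to constants, from near-linear to constant coverage.
- A construction that ruins any interpolator of any Latin square at vanishing relative cost whenever $n\ll q^{3/2}\sqrt{\log q}$.
- A matching guarantee for abelian groups, which locates the transition from mixed to all-good at every fixed positive tolerance.
- A polynomial separation between exact and approximate norm minimisation.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves both sides of the threshold, Section 5 treats exact endpoints, and Section 6 concludes. Appendix A proves the technical lemmas.

## 2 Related Work

The model, the three phases, the character carrier, and the idea of fixing an atlas of tables before the mask is drawn are due to Gu et al. (2026). Their Appendix B.4 poses the coverage question above. Their Appendix E.3 announces, without proof, a sufficient budget $o(q^{3/2}/\log q)$ at constant coverage. Corollary 4.2 removes that logarithm and allows vanishing coverage.

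*Margin-based* work on group tasks includes Morwani et al. (2024), who characterise maximum-margin quadratic networks on the full table. Mohamadi et al. (2024) prove that quadratic networks with large $\ell_\infty$-normalised margin learn modular addition from $\widetilde O(q^{5/3})$ examples. Neither model has the separate embedding layer that produces the nuclear norm studied here.

*Limits of uniform convergence* were exhibited by Nagarajan and Kolter (2019). Closest in spirit, Glasgow et al. (2023) give problems on which near-maximal margin guarantees generalisation while half the maximal margin does not. Our separation lies between exact maximisers and $(1-o(1))$-maximisers.

Our atlas retains the Maurey sampling (Pisier, 1981) and the sparse code for the head (Zhang, 2002) used by Gu et al. It adds multilevel sampling (Giles, 2008) and the reverse water-filling of rate–distortion theory. The lower bound uses bounded-coefficient expansions in the manner of Kashin (1977).

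## 3 Latin-Square Tasks and the Tolerant Endpoint Set

### 3.1 Tasks, masks, and networks

Let $X=[q]^2$ and $N=q^2$, and let $C:X\to[q]$ be a deterministic Latin square. Its $2q$ rows and columns are called *vertices*. The mask $\Omega$ is a uniformly random set of $n$ cells, and $T=X\setminus\Omega$ is held out. Throughout, $\alpha,\gamma\in(0,1)$ are fixed, $q\to\infty$, and
$$q^{1+\gamma}\le n\le\alpha N,\qquad n_*:=q^{3/2}\sqrt{\log q}.$$
The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\delta$ hides one depending on $\delta$. We write $a\ll b$ for $a/b\to0$.

A network $\theta=(A,W,\Phi)$ has one embedding $\phi_w$ for each vertex $w$; these are the columns of $\Phi$. With $\sigma=\mathrm{ReLU}$, its score table and its *energy* are
$$F(u,v)=A\,\sigma\big(W(\phi_u+\phi_v)\big)\in\mathbb R^q,\qquad V(\theta)=\tfrac12\big(\|A\|_F^2+\|W\|_F^2+\|\Phi\|_F^2\big).$$
We write $A_a$ for the row of $A$ belonging to symbol $a$. The *gaps* at a cell $x$ are the numbers $F_{C(x)}(x)-F_a(x)$ for $a\ne C(x)$, and the *margin* is the least gap. A cell is *correct* if its margin is positive. A network is *feasible* if its margin is at least $1$ on $\Omega$.

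The table depends only on the *reduced representation* $(A,Z)$, where $Z=W\Phi$. Its *cost* is $J=\|A\|_F\|Z\|_*$. We use two facts repeatedly.

- A network of energy $V$ has cost at most $(2V/3)^{3/2}$. Conversely, a representation of cost $J$ is realised with the same width, embedding dimension at most $2q$, and energy $\frac32J^{2/3}$. Both follow from the singular value decomposition and the AM–GM inequality (Gu et al., Lemma 3.2).
- Placing two networks side by side adds their tables, widths and energies. We call this *grafting*.

### 3.2 The tolerant endpoint set and its phases

As in Gu et al., admissible networks have width $N$ and embedding dimension $2q+1$. By the first fact above, only the width is a restriction. Let $V_*$ be the least energy of an admissible feasible network, and for $\varepsilon\ge0$ put
$$\mathcal S_\varepsilon=\{\theta\text{ admissible and feasible}:\ V(\theta)\le(1+\varepsilon)V_*\}.$$
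Thus $\mathcal S_0$ is the endpoint set. Let $\mathrm{Acc}^-_\varepsilon$ and $\mathrm{Acc}^+_\varepsilon$ be the least and greatest fractions of correct cells in $T$ over $\mathcal S_\varepsilon$. At a threshold $\tau\in(0,1)$, the set is all-good if $\mathrm{Acc}^-_\varepsilon\ge\tau$, no-good if $\mathrm{Acc}^+_\varepsilon<\tau$, and mixed otherwise.

Grafting needs spare hidden units, which the next lemma supplies.

**Lemma 3.1 (Spare units).** *Let a feasible network have width at least $N$ and energy $V$. If $j\le N$ and $\zeta:=4jV^{3/2}/N\le\frac12$, then there is a feasible network with $j$ fewer units and energy at most $(1+2\zeta)V$.*

## 4 Two Sides of the Coverage Threshold

**Informal Results.** Hiding errors from $n$ observations costs about $n/\sqrt q$, and computing an abelian group table costs at most about $q\sqrt{\log q}$. The two prices meet at $n=n_*$. Above this scale, no near-minimiser can afford to fail. Below it, failure can be added to any solution at negligible relative cost.

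### 4.1 The main results

Fix $\beta\in(0,1-\alpha)$. Call a table *harmful* if its margin is at least $0$ on $\Omega$ and at most $-1$ on at least $\beta N$ cells. These are the tables excluded by the notch lemma of Gu et al. Let $B^*(C,\Omega)$ be the infimum of the costs of harmful tables, over all finite widths.

**Theorem 4.1 (The price of failure).** *There are $c_1,c_2>0$, depending only on $\alpha,\beta,\gamma$, such that for every sequence of Latin squares, with probability $1-o(1)$,*
$$c_1\,\frac n{\sqrt q}\ \le\ B^*(C,\Omega)\ \le\ c_2\,\frac n{\sqrt q}.$$

**Corollary 4.2 (Carrier criterion).** *Suppose $C$ has a representation of width at most $N$ and cost $o(n/\sqrt q)$ whose margin is at least $1$ on every cell. Then $\mathrm{Acc}^-_\varepsilon\to1$ in probability for every fixed $\varepsilon\ge0$. At constant coverage, cost $o(q^{3/2})$ therefore suffices.*

**Theorem 4.3 (Sharp coverage threshold).** *Let $C$ range over tables of finite abelian groups, and fix $\varepsilon>0$.*

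1. *If $n\ll n_*$, then $\mathrm{Acc}^-_\varepsilon\to0$ uniformly over masks, and $\mathrm{Acc}^+_\varepsilon\to1$ in probability. Hence $\mathcal S_\varepsilon$ is mixed with probability $1-o(1)$ at every fixed $\tau$.*
2. *If $n\gg n_*$, then $\mathrm{Acc}^-_\varepsilon\to1$ in probability. Hence $\mathcal S_\varepsilon$ is all-good with probability $1-o(1)$ at every fixed $\tau$.*

#### 4.1.1 Failure: a mask detector on one symbol

**Lemma 4.4 (Tables with few distinct rows).** *A function $X\to[-1,1]$ with at most $k$ distinct rows has an exact one-output representation of width $O(k)$ and cost $O(k\sqrt q)$.*

Fix $\delta\in(0,\frac12)$ and put $k=\min\{q,\lceil2n/(\delta q)\rceil\}$. Split the rows into $k$ groups, each of size at most $\lceil q/k\rceil$. Define the *mask detector* by $g(u,v)=0$ if column $v$ has an observed cell in the group of $u$, and $g(u,v)=1$ otherwise.

If $k=q$, the zeros of $g$ are exactly $\Omega$. Otherwise there are at most $2nq/k\le\delta N$ zeros. So, for every mask,
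$$g=0\text{ on }\Omega,\qquad g=1\text{ on all but }\delta N\text{ cells of }T,\qquad \mathrm{cost}(g)\lesssim_\delta n/\sqrt q.\tag{1}$$

*Proof of the upper bound in Theorem 4.1.* Take $\delta=(1-\alpha-\beta)/2$. Give one symbol the score $g$ and all others the score $0$. The margin is $0$ on $\Omega$, and it is $-1$ on at least $|T|-\delta N-q\ge\beta N$ cells. ∎

To spoil a given network, the detector must be multiplied by the size of that network's gaps. We save a factor $\sqrt{\log q}$ by first lifting one symbol to just below the winning score.

**Proposition 4.5 (Every interpolator can be spoiled).** *Fix $\delta\in(0,\frac12)$ and let $q$ be large. Take any Latin square, any mask of size $n$, and any feasible network of energy $V$. One can graft on $O_\delta(q^{1/4}+n/q)$ units, of total energy*
$$\lesssim_\delta V\big(q^{-1/6}+(n/n_*)^{2/3}\big),$$
*so that the result is feasible and is correct on at most $4\delta N$ held-out cells.*

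*Proof.* Put $R^2=2V/(\delta q)$. Call a vertex $w$ light if $\|\phi_w\|\le R$, and a symbol $a$ light if $\|A_a\|\le R$. At most $\delta q$ vertices and at most $\delta q$ symbols are not light.

The ellipsoid $\{W\phi:\|\phi\|\le R\}$ has Gaussian width at most $R\|W\|_F$. By Sudakov's inequality, it can be partitioned into at most $q^{1/4}$ sets of diameter $O(R\sqrt{V/\log q})$. The positions $W\phi_w$ thus divide the light rows, and the light columns, into clusters. A *block* is the product of a row cluster and a column cluster. Since $\sigma$ is $1$-Lipschitz, the score of each light symbol varies within a block by at most some
$$\Gamma\lesssim R^2\sqrt{V/\log q}\lesssim_\delta\frac{V^{3/2}}{q\sqrt{\log q}}.$$
The same holds for $m(x)$, the second largest score among the light symbols.

Fix a light symbol $a_0$. On each block, let $b$ be the constant $\min_{x}(m(x)-F_{a_0}(x))_+$, the minimum being over that block. Put $b=0$ outside the blocks. We add
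$$b+4\Gamma g$$
to the score of $a_0$. The table $b$ has at most $q^{1/4}+1$ distinct rows and entries $O(R^2\sqrt V)$. By Lemma 4.4 and (1), the two summands have costs $\lesssim_\delta V^{3/2}q^{-1/4}$ and $\lesssim_\delta V^{3/2}n/n_*$. This gives the stated energy and width.

The addition is non-negative, so observed cells labelled $a_0$ keep their margin. At an observed cell with label $y\ne a_0$ we have $g=0$, so the new score of $a_0$ is at most $\max\{F_{a_0},m\}$. One of the two best light symbols differs from $y$, so $m\le F_y-1$. Also $F_{a_0}\le F_y-1$. The new network is therefore feasible.

Call a cell a *survivor* if it lies in a block, has a light label other than $a_0$, has $g=1$, and is correct for the new network. Suppose a block contains survivors $x,x'$ with different labels $y,y'$. Then
$$F_{y'}(x)\ge F_{y'}(x')-\Gamma\ge F_y(x')-\Gamma\ge F_y(x)-2\Gamma,$$
so $m(x)\ge F_y(x)-2\Gamma$. Moreover $b\ge m(x)-F_{a_0}(x)-2\Gamma$ on this block. The new score of $a_0$ at $x$ is then at least $F_y(x)$, contradicting the correctness of $x$.

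The survivors in a block therefore share one label. By the Latin property, each row has at most one survivor per block, so there are at most $q^{5/4}$ survivors. Every other correct held-out cell has a non-light vertex, a non-light label, the label $a_0$, or $g=0$. There are at most $3\delta N+q$ such cells. ∎

#### 4.1.2 Success: an atlas without logarithmic loss

Let $t_1\ge t_2\ge\cdots$ be the singular values of $\|A\|_FZ/\sqrt q$. Define the *complexity*
$$\kappa(A,Z)=\Big(\sum_\ell t_\ell\Big)^2+q\sum_\ell\log^2(1+t_\ell).$$
Since $\log^2(1+t)\le\min\{t,t^2\}$, a representation of cost $J$ satisfies
$$\kappa\le J^2/q+J\sqrt q.\tag{2}$$
By the Eckart–Young theorem it also satisfies, for every matrix $Z_k$ of rank at most $k$,
$$\kappa\le J^2/q+qk\log^2(1+J)+\|A\|_F^2\,\|Z-Z_k\|_F^2.\tag{3}$$
Call a probability measure on $X$ *regular* if each row and each column has mass at most $2/q$.

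**Lemma 4.6 (Atlas).** *Fix $\delta,\gamma'>0$. There is $K'$ such that, for all large $q$ and all $E\in[q^{1+\gamma'},q^2]$, there is a family $\mathcal H$ of at most $e^{K'E}$ score tables with the following property. For every regular $\mu$ and every table $F$ with a representation of complexity at most $E$, some $\bar F\in\mathcal H$ satisfies*
$$\mu\{x:\|F(x)-\bar F(x)\|_\infty\ge\tfrac14\}\le\delta.$$

The proof in Appendix A.4 avoids three possible logarithms. Each singular direction is stored only to the precision its weight requires. Finer corrections are estimated from fewer hidden units. The leading $O(\log q)$ directions are largely absorbed by a polynomial, which leaves a head small enough to pay $\log q$ bits per update.

**Lemma 4.7 (Notch).** *Fix $\beta'\in(0,1)$ and $s\in\mathbb R$. There is $c>0$ such that, with probability $1-o(1)$, both of the following hold.*

1. *Every vertex meets at most $2n/q$ observed cells.*
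2. *No table of complexity at most $cn$ has margin at least $s$ on all but $\beta'n/8$ observed cells and margin at most $s-1$ on at least $\beta'N$ cells.*

*Proof.* By Chernoff's bound, the first assertion fails with probability at most $2qe^{-n/(3q)}$. When it holds, the average $\mu$ of the uniform measures on $X$ and on $\Omega$ is regular.

Take the atlas for $\delta=\beta'/8$, $\gamma'=\gamma/2$ and $E=cn$. For $\bar F\in\mathcal H$, let $Y(\bar F)$ be the set of cells where its margin is below $s-\frac12$. These sets do not depend on $\Omega$.

Suppose $F$ violates the second assertion, and let $\bar F$ approximate it. Their margins differ by less than $\frac12$ outside a set containing at most $2\delta N$ cells and at most $2\delta n$ observed cells. Hence
$$|Y(\bar F)|\ge\tfrac34\beta'N,\qquad|Y(\bar F)\cap\Omega|\le\tfrac38\beta'n.$$
For a fixed set, Hoeffding's inequality bounds the probability of this by $e^{-\beta'^2n/4}$. A union bound with $c=\min\{1,\beta'^2/(8K')\}$ finishes the proof. ∎

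*Proof of the lower bound in Theorem 4.1.* If $J\le c_1n/\sqrt q$ and $c_1\le1$, then (2) and $n\le q^2$ give $\kappa\le2c_1n$. Apply Lemma 4.7 with $s=0$ and $\beta'=\beta$, and take $c_1=c/2$. ∎

*Proof of Corollary 4.2.* The carrier is feasible on every mask. Every member of $\mathcal S_\varepsilon$ therefore has cost $o(n/\sqrt q)$, and complexity $o(n)$ by (2). Apply Lemma 4.7 with $s=1$ and arbitrarily small $\beta'$, recalling that $|T|\ge(1-\alpha)N$. ∎

#### 4.1.3 Abelian groups: a weighted carrier and a repair

From here to the end of Section 5, $C$ is an abelian group table. We need the character carrier of Gu et al. with a separate amplitude for each symbol.

**Lemma 4.8 (Weighted carrier).** *For every $e\in[0,\infty)^q$ there is a table $G$ of width $O(\log q)$ and cost $O(\|e\|_2\sqrt{q\log q})$ such that, at every cell,*
$$G_a(x)\in[e_a,7e_a]\ \text{ if }a=C(x),\qquad G_a(x)\in[-7e_a,-e_a]\ \text{ otherwise}.$$

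Taking every $e_a=\frac12$ shows that, on every mask,
$$V_*^{3/2}\lesssim q\sqrt{\log q}.\tag{4}$$
With unequal amplitudes, the carrier can compensate for a perturbation even when the head is very unevenly distributed among the symbols.

**Lemma 4.9 (Repair).** *Let a network have energy $V>0$, and let $\Pi$ project onto the top $k$ right singular vectors of $W$. Let $\rho\ge0$ and $\nu=q\rho^2/V$. There is a table $G$ with non-negative gaps, width $O(\log q)$ and energy $O\big(V(\nu\log q/k)^{1/3}\big)$, with the following property. If $\phi_u$ and $\phi_v$ are each moved by a vector in $\ker\Pi$ of length at most $\rho$, then each gap at $(u,v)$ changes by at most the corresponding gap of $G$.*

*Proof.* We have $\|W(I-\Pi)\|_{\rm op}^2\le\|W\|_F^2/k\le2V/k$. The score of $a$ therefore changes by at most $e_a=2\rho\|A_a\|\sqrt{2V/k}$. Apply Lemma 4.8, noting that $\|e\|_2\le4\rho V/\sqrt k$. ∎

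*Proof of Theorem 4.3.* Part 2 follows from Lemma 4.8 and Corollary 4.2. For part 1, let $n\ll n_*$.

*A bad member of $\mathcal S_\varepsilon$.* Fix $\delta$ and start from an endpoint. Use Lemma 3.1 to free the $O_\delta(\sqrt{q\log q})$ units needed in Proposition 4.5; by (4), $\zeta=o(1)$. The proposition then gives an admissible feasible network of energy $(1+o(1))V_*$ and accuracy at most $4\delta/(1-\alpha)$. This holds for every mask, and $\delta$ is arbitrary.

*A good member of $\mathcal S_\varepsilon$.* Fix $\beta'$, and put $\delta=\beta'/16$ and $k=\lceil q^{\gamma/2}\rceil$. Free $O(\log q)$ units from an endpoint, obtaining a feasible table $F$ of energy $V=(1+o(1))V_*$. Apply Lemma 4.9 with $\rho^2=2V/(\delta q)$. The resulting $G$ has energy $o(V)$, so $F+2G$ is the table of a member of $\mathcal S_\varepsilon$.

Obtain $F^\circ$ by replacing each $\phi_w$ with $\Pi\phi_w$ and grafting on $G$. All but at most $\delta q$ vertices have $\|\phi_w\|\le\rho$. On cells between two such vertices, Lemma 4.9 gives
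$$\operatorname{margin}(F)\le\operatorname{margin}(F^\circ)\le\operatorname{margin}(F+2G).$$
The matrix $Z$ of $F^\circ$ has rank $k+O(\log q)$. By (3) and (4), its complexity is $O(qk\log^2q)=o(n)$.

On the event of Lemma 4.7 with $s=1$, the table $F^\circ$ has margin at least $1$ on all but $2\delta n=\beta'n/8$ observed cells. It is therefore incorrect on fewer than $\beta'N$ cells. Hence $F+2G$ is incorrect on fewer than $(\beta'+\delta)N$ cells, and $\beta'$ is arbitrary. ∎

**Remark 4.10 (The budget cannot be enlarged).** The carrier with $e_a=\frac12$ has gaps in $[1,7]$. Adding $7g$ to one score gives an interpolator of cost $O_\delta(q^{3/2})$ and width $O(q)$ that is correct on at most $\delta N+q$ held-out cells. So, at constant coverage, a ball of radius $O(q^{3/2})$ already contains bad interpolators of modular addition.

**Remark 4.11 (Other losses).** In Proposition 4.5 one may omit $b$ and multiply $g$ by $4R^2\sqrt{2V}$, which bounds the difference of two light scores on any block. The relative energy added is then $O_\delta((n/q^{3/2})^{2/3})$, and no observed score changes. Thus, for $n\ll q^{3/2}$ and with spare units, the conclusion applies to weight decay combined with any non-negative training loss.

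## 5 Beyond the Threshold: Exact Endpoints

By Theorem 4.3, a proof of all-goodness below $n_*$ must use more than near-optimality of the norm at fixed tolerance. The mask detector needs many embedding directions. We show that an exact minimiser can keep only a polynomially small share of its energy in such directions, on all but a few vertices.

**Theorem 5.1.** *For abelian group tables, if $n\gg q^{7/5}\log^2q$, then $\mathrm{Acc}^-_0\to1$ in probability.*

*Proof.* Fix $\beta'$, and put $\delta=\beta'/24$ and $k=\lceil q^{2/5}\rceil$. Take any endpoint, write $V=V_*$, and let $\Pi$ be as in Lemma 4.9. Let $U$ be the set of $\lceil\delta q\rceil$ vertices with the largest values of $\|(I-\Pi)\phi_w\|$. Let $\rho$ be the least of these values, and put $\nu=q\rho^2/V$.

Move the embedding of each vertex of $U$ a distance $\rho$ towards the range of $\Pi$. This saves energy at least $\delta q\rho^2/2=\delta\nu V/2$. Grafting on the table of Lemma 4.9 restores feasibility. The result has width $N+O(\log q)$ and energy
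$$V'\le V\Big(1-\tfrac12\delta\nu+O\big((\nu\log q/k)^{1/3}\big)\Big).$$
If $V'\le V$, then Lemma 3.1 and (4) remove the excess units at relative cost $O(q^{-1}\log^{3/2}q)$. By minimality of $V$, we have in either case $V'\ge V(1-O(q^{-1}\log^{3/2}q))$. Therefore
$$\delta\nu\lesssim q^{-1}\log^{3/2}q+(\nu\log q/k)^{1/3},\qquad\text{so}\qquad\nu\lesssim_\delta\sqrt{\frac{\log q}k}.$$

Return to the original endpoint and set the embeddings in $U$ to zero, obtaining $\Phi'$. Scores change only on cells meeting $U$. The matrix $W\Pi\Phi'$ has rank at most $k$, and
$$\|A\|_F^2\,\|W(I-\Pi)\Phi'\|_F^2\le2V\cdot\frac{2V}k\cdot2q\rho^2=\frac{8V^3\nu}k\lesssim_\delta\frac{q^2\log^{3/2}q}{k^{3/2}}.$$
By (3), the modified network has complexity $O_\delta(q^{7/5}\log^2q)=o(n)$.

On the event of Lemma 4.7 with $s=1$, at most $3\delta n=\beta'n/8$ observed cells meet $U$. The modified network is therefore incorrect on fewer than $\beta'N$ cells, and the endpoint on fewer than $(\beta'+2\delta)N$. The event does not depend on the endpoint, and $\beta'$ is arbitrary. ∎

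For example, take $n=q^{1.45}$ random entries of the addition table. With high probability every endpoint has accuracy $1-o(1)$. Yet Lemma 3.1 and Proposition 4.5 give an interpolator of energy at most $(1+q^{-1/40})V_*$ whose accuracy is $o(1)$.

## 6 Conclusion

With $n$ observations of a Latin square, small norm forces generalisation up to cost of order $n/\sqrt q$ and no further. For abelian groups, this places the boundary between the mixed and all-good phases at $q^{3/2}\sqrt{\log q}$ observations for every fixed positive tolerance. Exact endpoints generalise from polynomially fewer observations, so their success in that range depends on minimising the norm to vanishing relative error.

Two questions of Gu et al. are not settled here. We do not claim that $7/5$ is the right exponent for exact endpoints, whose threshold may be near-linear. Our mixed phase also requires positive tolerance, and so does not show that the exact endpoint set can be mixed.

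## Appendix A: Proofs

We write $A^{(i)}$ for the column of $A$, and $W_i$ for the row of $W$, belonging to hidden unit $i$.

### A.1 Spare units

*Proof of Lemma 3.1.* We have $\sum_i\|A^{(i)}\|\|W_i\|\le V$, so the $j$ smallest terms sum to at most $jV/N$. Delete those units. Since $\|\phi_u+\phi_v\|\le2\sqrt V$, each score changes by at most $\zeta/2$, and the observed margins remain at least $1-\zeta$. Multiplying $A$, $W$ and $\Phi$ by $(1-\zeta)^{-1/3}$ restores feasibility. It multiplies the energy by $(1-\zeta)^{-2/3}\le1+2\zeta$. ∎

### A.2 Tables with few distinct rows

*Proof of Lemma 4.4.* Let $m=64k$, and draw independent uniform vectors $s_1,\dots,s_m\in\{\pm1\}^k$. For a unit vector $z$, Khintchine's inequality gives $\mathbb E|\langle s_1,z\rangle|\ge1/\sqrt3$. By symmetrisation and contraction,
$$\mathbb E\sup_{\|z\|=1}\Big(\mathbb E|\langle s_1,z\rangle|-\frac1m\sum_\ell|\langle s_\ell,z\rangle|\Big)\le2\,\mathbb E\Big\|\frac1m\sum_\ell s_\ell\Big\|\le2\sqrt{k/m}=\frac14.$$
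So we can fix vectors with $\frac1m\sum_\ell|\langle s_\ell,z\rangle|\ge\|z\|/4$ for all $z$. The left side is the support function of the convex set $\{\frac1m\sum_\ell\xi_\ell s_\ell:|\xi_\ell|\le1\}$, which therefore contains the ball of radius $\frac14$.

Write the table as $(u,v)\mapsto y_v(j(u))$, with $j(u)\in[k]$ and $y_v\in[-1,1]^k$. Put $B=4\sqrt k$. Since $\|y_v\|\le\sqrt k$, there are coefficients $|\xi_\ell(v)|\le B$ with $y_v=\frac1m\sum_\ell\xi_\ell(v)s_\ell$. For $s=\pm1$ and $|\xi|\le B$ we have $s\xi=|Bs+\xi|-B$. Hence
$$y_v(j(u))=\frac1m\sum_\ell\big|Bs_\ell(j(u))+\xi_\ell(v)\big|-B.$$
Each absolute value is a sum of two ReLU units. Implement the constant by $m$ units with preactivation $B/2+B/2$ and output weight $-1/m$. The head then has norm $\sqrt{3/m}$. Each of the $3m$ rows of $Z$ has norm at most $B\sqrt{2q}$. The cost is thus at most $\sqrt{3/m}\cdot3mB\sqrt{2q}=O(k\sqrt q)$. ∎

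### A.3 The weighted carrier

*Proof of Lemma 4.8.* A uniformly random character has mean zero at every nonzero group element. By Hoeffding's inequality and a union bound, there are $m=O(\log q)$ characters with $\frac1m\sum_\ell\operatorname{Re}\chi_\ell(z)\le\frac14$ for all $z\ne0$.

By universal approximation, fix a one-hidden-layer ReLU network $\mathsf p:\mathbb C^2\to\mathbb C$, with biases, such that $|\mathsf p(z,z')-zz'|\le\frac18$ whenever $|z|=|z'|=1$. Its size and weights are absolute constants. Put
$$G_a(u,v)=\frac{e_a}m\sum_{\ell=1}^m\Big(4\operatorname{Re}\big[\overline{\chi_\ell(a)}\,\mathsf p(\chi_\ell(u),\chi_\ell(v))\big]-\tfrac52\Big).$$
The average of the real parts lies in $[\frac78,\frac98]$ when $a=u+v$, and in $[-\frac98,\frac38]$ otherwise. This gives the stated ranges.

Every preactivation, including its bias, is a bounded function of $u$ plus a bounded function of $v$. Constants need one further unit per character. So there are $O(m)$ units, each with a row of $Z$ of norm $O(\sqrt q)$ and a head column of norm $O(\|e\|_2/m)$. The cost is $O(\|e\|_2m^{-1/2}\cdot m\sqrt q)$. ∎

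### A.4 The atlas

*Proof of Lemma 4.6.* We describe $\bar F$ by a binary string of length $O_\delta(E)$. The decoder knows only $q$, $E$ and $\delta$, and $\mathcal H$ is the set of its outputs on such strings. Integers $z$ are written in a prefix-free code of length $O(1+\log(1+|z|))$.

Put $S=\sqrt E$ and $r=E/q$, so that $S,r\le q$. Let $K\ge1$ be a large constant depending on $\delta$.

**Step 0: normalisation.** Delete units with $A^{(i)}=0$, which does not increase $\kappa$. Rescale so that $\|A\|_F=1$; the case $A=0$ is trivial. Let $i$ be a random unit drawn with probability $\|A^{(i)}\|^2$, and put
$$\hat a_i=A^{(i)}/\|A^{(i)}\|,\qquad P(i,w)=Z_{iw}/\|A^{(i)}\|.$$
For any array $P'$ and cell $x=(u,v)$, write $P'(i,x)=P'(i,u)+P'(i,v)$ and $\|P'\|^2=\mathbb E_i\frac1q\sum_wP'(i,w)^2$. By homogeneity of $\sigma$ and regularity of $\mu$,
$$F(x)=\mathbb E_i\big[\hat a_i\,\sigma(P(i,x))\big],\qquad\mathbb E_i\mathbb E_{x\sim\mu}P'(i,x)^2\le4\|P'\|^2.\tag{5}$$

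The singular value decomposition gives $P(i,w)=\sum_\ell t_\ell f_\ell(i)h_\ell(w)$, where the $f_\ell$ are orthonormal for $\mathbb E_i$ and the $h_\ell$ for $\frac1q\sum_w$. Round each nonzero $t_\ell$ up to a power of two and shrink $f_\ell$ accordingly. Now $\mathbb E_if_\ell^2\le1$, $\sum t_\ell\le2S$ and $\sum\log^2(1+t_\ell)\le4r$.

Below, $\eta$ always denotes a power of two. Define
$$D(\eta)=\sum_\ell\min\{t_\ell^2,\eta^2\},\qquad L(\eta)=\sum_{\ell:\,t_\ell\ge\eta}\big(1+\log(t_\ell/\eta)\big).$$
Summing over $\eta$ separately for each $\ell$ gives
$$\sum_\eta\frac{D(\eta)}\eta\lesssim S,\qquad\sum_\eta\eta L(\eta)\lesssim S,\qquad D(1)+\sum_{\eta\ge1}L(\eta)\lesssim r.\tag{6}$$
We use the levels $\eta_-\le\eta\le\eta_+$, where $\eta_-$ and $\eta_+$ are the largest powers of two not exceeding $1/q$ and $S/\log q$, respectively.

**Step 1: approximations at every level.** Let $\eta\ge1$. For each $\ell$ with $t_\ell\ge\eta$, round every value $f_\ell(i)$ and $h_\ell(w)$ to an adjacent multiple of $\eta/t_\ell$, independently and without bias. Denote the results by $\tilde f_\ell,\tilde h_\ell$; they depend on $\eta$. Put
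$$P_\eta(i,w)=\sum_{\ell:\,t_\ell\ge\eta}t_\ell\,\tilde f_\ell(i)\,\tilde h_\ell(w).$$
Each rounding has variance at most $v_\ell=\eta^2/(4t_\ell^2)\le\frac14$. The product $\tilde f_\ell\tilde h_\ell$ therefore has variance at most $v_\ell(f_\ell^2+h_\ell^2)+v_\ell^2$. Applying $\mathbb E_i\frac1q\sum_w$ to this gives at most $3v_\ell+2v_\ell^2\le4v_\ell$. The omitted terms are orthogonal, so
$$\mathbb E\|P-P_\eta\|^2\le D(\eta)\qquad(\eta\ge1).\tag{7}$$

For $\eta<1$, let $P_\eta$ be $P_1$ plus the entrywise rounding of $P-P_1$ to the nearest multiple of $\eta\sqrt r$. Then
$$\|P-P_\eta\|^2\le\eta^2r\qquad(\eta<1).\tag{8}$$

We record all $t_\ell\ge1$, and all values $\tilde h_\ell(w)$ at all levels $\eta\ge1$. The integers involved have mean absolute value $O(t_\ell/\eta)$. By Jensen's inequality and (6), this takes $O(q\sum_{\eta\ge1}L(\eta))=O(E)$ bits in expectation.

Given this record, the row $P_\eta(i,\cdot)$ of a random unit takes, in expectation,
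$$O(L(\eta))\text{ bits if }\eta\ge1,\qquad O(q\log(2/\eta))\text{ bits if }\eta<1.\tag{9}$$
For the second bound, the row of $P_1$ takes $O(r)=O(q)$ bits. The $2q$ further integers have mean square $O(\eta^{-2})$, by (6) and (7).

**Step 2: a polynomial at the top level.** At level $\eta_+$ at most $2S/\eta_+\le4\log q$ indices are retained. Write $P_{\eta_+}(i,x)=\langle\omega_i,\psi_x\rangle$, where
$$\omega_i=\big(\sqrt{t_\ell}\,\tilde f_\ell(i)\big)_\ell,\qquad\psi_x=\big(\sqrt{t_\ell}\,(\tilde h_\ell(u)+\tilde h_\ell(v))\big)_\ell.$$
Over the roundings, $i$, and $x\sim\mu$, these two vectors are independent, and each has mean squared norm $O(S)$.

By Jackson's theorem, a polynomial $\pi$ of degree $d=\lceil\sqrt{\log q}\rceil$ approximates $\sigma$ on $[-1,1]$ to within $O(1/d)$. Put
$$p(i,x)=\|\omega_i\|\|\psi_x\|\,\pi\!\left(\frac{\langle\omega_i,\psi_x\rangle}{\|\omega_i\|\|\psi_x\|}\right),\qquad Q(x)=\mathbb E_i[\hat a_i\,p(i,x)],$$
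with $p=0$ if either vector vanishes. The residual $\Delta_{\eta_+}=\sigma(P_{\eta_+})-p$ has mean square $O(S^2/\log q)=O(S\eta_+)$.

Each coordinate $Q_a(x)$ is $\|\psi_x\|$ times a polynomial of degree at most $d$ in $\psi_x/\|\psi_x\|$. These functions form a space known to the decoder, of dimension at most $(1+4\log q)^d=q^{o(1)}$. Since $|\tilde f_\ell|\le|f_\ell|+1$ and $|\tilde h_\ell|\le\sqrt q+1$, we always have $\|Q_a\|_\infty\lesssim S\sqrt q$. A volumetric net therefore specifies all $q$ coordinates to uniform error $\frac1{20}$ using $q^{1+o(1)}\le E$ bits.

**Step 3: multilevel sampling.** For $\eta_-\le\eta<\eta_+$, put $\Delta_\eta(i,x)=\sigma(P_\eta(i,x))-\sigma(P_{2\eta}(i,x))$. Telescoping, and using (5) and (8) at level $\eta_-$, we find that
$$F(x)-Q(x)-\sum_\eta\mathbb E_i\big[\hat a_i\Delta_\eta(i,x)\big]$$
has mean squared Euclidean norm at most $4\eta_-^2r\le4/q$ under $\mu$.

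Define weights $\lambda_\eta=S\eta$ for $\eta\ge1$ and $\lambda_\eta=r\eta$ for $\eta<1$. By (5), (7) and (8), the mean square of $\Delta_\eta$ is $O(D(\eta))$ for $1\le\eta<\eta_+$, and $O(\eta^2r)$ for $\eta<1$. Together with (6) and Step 2, this gives
$$\sum_\eta\frac{\mathbb E\Delta_\eta^2}{\lambda_\eta}\lesssim1,\qquad\sum_\eta\lambda_\eta\le2S\eta_++r\le\frac{3E}{\log q}.\tag{10}$$

At level $\eta$, draw $M_\eta=\lceil K\lambda_\eta\rceil$ independent units $i_{\eta,1},i_{\eta,2},\dots$, and set
$$\tilde F(x)=\sum_\eta\frac1{M_\eta}\sum_{j\le M_\eta}\hat a_{i_{\eta,j}}\,\Delta_\eta(i_{\eta,j},x).$$
Given the roundings, the sampling errors are independent and centred. Hence (10) yields
$$\mathbb E\,\mathbb E_{x\sim\mu}\|F(x)-Q(x)-\tilde F(x)\|_2^2\lesssim1/K+1/q.\tag{11}$$

For each sampled unit we record the rows needed to compute $\Delta_\eta$, but not the vector $\hat a_i$. By (9) and (6), the expected number of bits is
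$$\lesssim KS\sum_{\eta\ge1}\eta L(\eta)+\sum_{\eta_-\le\eta<1}(Kr\eta+1)\,q\log(2/\eta)\lesssim KE+q\log^2q\lesssim KE.$$

**Step 4: the head.** Write $\tilde F(x)=BH(x)$. The coordinate $(\eta,j)$ of $H(x)$ is $\Delta_\eta(i_{\eta,j},x)/\sqrt{\lambda_\eta M_\eta}$, and the corresponding column of $B$ is $\hat a_{i_{\eta,j}}\sqrt{\lambda_\eta/M_\eta}$. The decoder can compute $H$ on every cell. By (10),
$$\|B\|_F^2\le3E/\log q,\qquad\mathbb E\,\mathbb E_{x\sim\mu}\|H(x)\|^2\lesssim1.$$
By Markov's inequality, we can fix the roundings and samples so that three quantities are each at most four times their expectation: the length recorded so far, the error in (11), and $\mathbb E_\mu\|H\|^2$.

Start with $B'=0$. Suppose some symbol $a$ and some cell $x$ with $\|H(x)\|^2\le K$ satisfy $|\langle B_a-B'_a,H(x)\rangle|>\frac1{20}$. Add $\pm H(x)/(20K)$ to the row $B'_a$, with the sign of that inner product, and repeat while such a pair exists.

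Each update lowers $\|B-B'\|_F^2$ by at least $1/(400K)$, so there are at most $1200KE/\log q$ updates. An update is recorded by its cell, symbol and sign, in $O(\log q)$ bits. The whole head thus takes $O(KE)$ bits.

**Step 5: conclusion.** The decoder outputs its approximation of $Q$ plus $B'H$. This differs from $F$ by at most $\frac3{20}<\frac14$ in every coordinate, except on cells where $\|H(x)\|^2>K$ or $\|F(x)-Q(x)-\tilde F(x)\|_2>\frac1{20}$. By Markov's inequality these cells have $\mu$-measure $O(1/K+1/q)$, which is at most $\delta$ for large $K$ and $q$. The description has length $O(KE)$, as required. ∎

### A.5 External results used

- **Sudakov's inequality** (Ledoux and Talagrand, 1991). A set of Gaussian width $w$ is covered by $\exp(O(w^2/\rho^2))$ Euclidean balls of radius $\rho$.
- **Symmetrisation and contraction** (Ledoux and Talagrand, 1991). The expected one-sided uniform deviation of a function class is at most twice its Rademacher average. Composing with a $1$-Lipschitz scalar function does not increase that average.
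- **Khintchine's inequality.** For uniform signs $s$, $\mathbb E|\langle s,z\rangle|\ge\|z\|/\sqrt3$.
- **Sampling without replacement** (Hoeffding, 1963). The additive and multiplicative Chernoff bounds for binomial variables also hold for hypergeometric variables.
- **Jackson's theorem.** A $1$-Lipschitz function on $[-1,1]$ is uniformly within $O(1/d)$ of a polynomial of degree at most $d$.
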